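\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}^{2}}
\newcommand{\dB}{\overleftarrow{dB}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\co}{co}

\begin{document}

\begin{center}
{\large\textbf{A short proof of the sufficient maximum principle under convexity for forward-backward doubly stochastic differential equations with jumps}}

\medskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We give a short proof of the sufficient maximum principle of Al-Hussein and Gherbal for fully coupled forward-backward doubly stochastic differential equations with Poisson jumps. The coefficients are random, controlled and continuously differentiable, with the usual bounds on their derivatives. A control is optimal if the endpoint costs are convex, the Hamiltonian is concave, and the control maximizes the Hamiltonian over the convex hull of the control domain. The proof uses no form of It\^o's formula: the duality between state and adjoint comes from expanding one square in $L^2$.

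For a convex domain this is the original theorem. The original statement also admits non-convex domains without taking the convex hull, and an example shows that it is false in that generality.
\end{abstract}

\section{Introduction}\label{sec1}

Sufficient maximum principles based on a concave Hamiltonian go back to Mangasarian, \cite{Man}, and the duality behind their stochastic versions to Bismut, \cite{Bis}. Framstad, {\O}ksendal and Sulem, \cite{FOS}, treated jump diffusions. Meng, \cite[Theorem 3.3]{Meng}, treated fully coupled forward-backward systems with jumps and a convex control domain.

Equations containing both a forward and a backward It\^o integral were studied by Pardoux and Peng in \cite{PP}. Fully coupled forward-backward doubly stochastic differential equations (FBDSDEs) are due to Peng and Shi, \cite{PS}, and Zhu and Shi, \cite{ZhuShi}, studied their solvability in the presence of jumps. Zhang and Shi, \cite[Theorem 7]{ZhangShi}, gave sufficient conditions of optimality for FBDSDEs without jumps, again on a convex domain. Al-Hussein and Gherbal, \cite[Theorem 3.2]{AG}, then did so for the system
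\begin{equation}\label{state}
\left\{
\begin{aligned}
dy_t&=b\,dt+\sigma\,dW_t+\int_\Theta\varphi(\rho)\,\tilde N(d\rho,dt)-z_t\,\dB_t,\\
dY_t&=-f\,dt+Z_t\,dW_t+\int_\Theta k_t(\rho)\,\tilde N(d\rho,dt)-g\,\dB_t,\\
y_0&=x_0,\qquad Y_T=cRy_T+\xi,
\end{aligned}
\right.
\end{equation}
in which $b,\sigma,\varphi,f,g$ are random functions of time, of the state $\zeta_t=(y_t,Y_t,z_t,Z_t,k_t)$ and of the control $v_t\in U$. The cost to be minimized is
\begin{equation}\label{cost}
J(v_\cdot)=\E\Big[\int_0^T\ell(t,\zeta_t,v_t)\,dt+\beta(y_T)+\gamma(Y_0)\Big].
\end{equation}

The usual proof of such a theorem combines a convexity argument with a duality relation between the state and the adjoint process. The duality is taken from a pathwise It\^o formula, and this is still the route in recent work such as \cite[Theorem 3.11]{Recent}. For \eqref{state} the classical formula does not apply, since the underlying $\sigma$-fields do not form a filtration. One needs the two-sided formula of \cite[Lemma 1.3]{PP}, which is obtained by a limit along partitions, extended to jumps. One must then show that the stochastic integrals it produces have mean zero. In \cite{AG} both steps are contained in Lemma 4.1, which is quoted without proof and is followed by two further lemmas. In \cite{Meng} and \cite{ZhangShi} the second step is secured by extra integrability hypotheses.

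Here we remove both steps. We move the backward integral to the other side of the equation and take the squared $L^2$ norm, once, on the whole interval $[0,T]$. Orthogonality then gives the duality relation exactly. No partition, quadratic variation, stopping time or maximal inequality is needed, and the jumps require no separate treatment. One application of this relation proves the theorem.

The identity obtained in this way (Lemma~\ref{ibp}) is known, and what we contribute is its direct derivation. Squaring an equation after moving a stochastic integral across is a familiar device for backward equations, and the enlargement of filtrations behind the orthogonality comes from \cite{PP}. The convexity argument is Mangasarian's. Pairing both state equations with the adjoint at once is also standard; see the proof of \cite[Theorem 6]{ZhangShi}.

One correction to the statement is necessary. In \cite{AG} the set $U$ is only assumed to be non-empty, but the last step of the proof uses a first-order inequality that can fail when $U$ is not convex. The conclusion can then fail too (Example~\ref{ex}). We therefore maximize the Hamiltonian over the convex hull of $U$. This changes nothing for convex $U$, and for general $U$ it is equivalent to the inequality used in \cite{AG}.

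Section~\ref{sec2} fixes the setting. Section~\ref{sec3} contains the adjoint equations, the theorem and the counterexample. The proof is in Section~\ref{sec4}.

\section{The control problem and assumptions}\label{sec2}

Fix $T>0$. On a complete probability space, let $W$ and $B$ be Brownian motions in $\R^d$ and $\R^l$, and let $N$ be a Poisson random measure on $\Theta\times[0,T]$ with intensity $\nu(d\rho)\,dt$, where $\nu$ is $\sigma$-finite. These three objects are independent, and $\tilde N$ is the compensated measure. Put
\[
\F_t=\F^W_t\vee\F^N_t\vee\F^B_{t,T}.
\]
Here $\F^W_t$ and $\F^N_t$ are generated by $W$ and $N$ up to time $t$, the field $\F^B_{t,T}$ is generated by the increments of $B$ on $[t,T]$, and all $\sigma$-fields are completed.

Write $L^2_\nu(\R^j)=L^2(\Theta,\nu;\R^j)$. If $E$ is a Euclidean space, a space $L^2_\nu(\R^j)$, or a product of such spaces, then $\ip{\cdot}{\cdot}$ and $|\cdot|$ denote its inner product and norm. Thus integration against $\nu$ is part of the notation. Let $\M(E)$, or simply $\M$, be the space of jointly measurable $E$-valued processes $\alpha$ such that $\alpha_t$ is $\F_t$-measurable for a.e.\ $t$ and $\E\int_0^T|\alpha_t|^2dt<\infty$.

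For integrands $\delta,K,\theta\in\M$ consider the forward and backward integrals
\begin{equation}\label{MG}
M_t=\int_0^t\delta_s\,dW_s+\int_0^t\!\int_\Theta K_s(\rho)\,\tilde N(d\rho,ds),
\qquad G_t=\int_0^t\theta_s\,\dB_s.
\end{equation}
By the construction of the It\^o integral (see \cite[Chapter II]{IW} and \cite{PP}), $M_t$ is a martingale for $\F^W_t\vee\F^N_t\vee\F^B_{0,T}$, and $G_T-G_t$ is a martingale in reversed time for $\F^W_T\vee\F^N_T\vee\F^B_{t,T}$. Both $\sigma$-fields contain $\F_t$, so
\begin{equation}\label{orth}
\E[M_T-M_t\mid\F_t]=0,\qquad \E[G_t\mid\F_t]=0.
\end{equation}
For $s\le t$ the It\^o isometries read
\begin{equation}\label{iso}
\E|M_t-M_s|^2=\E\!\int_s^t(|\delta_\tau|^2+|K_\tau|^2)\,d\tau,\qquad
\E|G_t-G_s|^2=\E\!\int_s^t|\theta_\tau|^2d\tau.
\end{equation}
Apart from linearity, \eqref{orth} and \eqref{iso} are the only properties of stochastic integrals that we use.

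The state $\zeta=(y,Y,z,Z,k)$ takes values in
\[
\mathcal E=\R^n\times\R^m\times\R^{n\times l}\times\R^{m\times d}\times L^2_\nu(\R^m).
\]
The maps $b,\sigma,\varphi,f,g,\ell$ are defined on $\Omega\times[0,T]\times\mathcal E\times\R^r$, with values in $\R^n$, $\R^{n\times d}$, $L^2_\nu(\R^n)$, $\R^m$, $\R^{m\times l}$ and $\R$, respectively. They are jointly measurable, and $\F_t$-measurable for fixed $(t,\zeta,v)$. The remaining data are $x_0\in\R^n$, $c\in\R$, an $m\times n$ matrix $R$, a square-integrable $\F_T$-measurable vector $\xi$, and functions $\beta:\R^n\to\R$ and $\gamma:\R^m\to\R$. We make one regularity assumption.

\begin{itemize}
\item[(A)] The maps $b,\sigma,\varphi,f,g,\ell$ are continuously differentiable in $(\zeta,v)$ as maps into the spaces just listed. The derivatives of $b,\sigma,\varphi,f,g$ are bounded, and those of $\ell$ are bounded by $C(1+|\zeta|+|v|)$. The functions $\beta$ and $\gamma$ are differentiable.
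\end{itemize}

Let $U\subset\R^r$ be non-empty, with convex hull $\co U$. The set $\mathcal U_{ad}$ of admissible controls consists of the $U$-valued processes in $\M(\R^r)$. A \emph{solution} of \eqref{state} is a process $\zeta\in\M(\mathcal E)$ that satisfies the boundary conditions and, for each $t\in[0,T]$, the integrated equations almost surely. As in \cite{AG}, the data are such that \eqref{cost} is defined. A control is \emph{optimal} if it minimizes $J$ over $\mathcal U_{ad}$.

\begin{remark}\label{wellposed}
Assumption (A) is contained in (A3) of \cite{AG}. That paper also takes $R$ of full rank and $c\ne0$, and imposes a monotonicity condition (A1) and an integrability condition (A2). Their role there is to give existence and uniqueness of solutions through \cite{ZhuShi}. Our argument compares any two given solutions, so it does not need them. If uniqueness fails, $J(v_\cdot)$ may be computed from any solution associated with $v_\cdot$.

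For use in Example~\ref{ex}, let $n=m=1$, $R=1$ and $\mathcal A=(-f,b,-g,\sigma,\varphi)$. Then (A2) says that $\mathcal A(\cdot,\zeta,v)\in\M$ for each $(\zeta,v)$, and (A1) holds whenever $c>0$ and
\begin{equation}\label{mono}
\ip{\mathcal A(t,\zeta,v)-\mathcal A(t,\zeta',v)}{\zeta-\zeta'}\le-|y-y'|^2-|Y-Y'|^2.
\end{equation}
\end{remark}

\section{Adjoint equations and the sufficient maximum principle}\label{sec3}

For $\lambda=(p,P,q,Q,V)$ in $\R^m\times\R^n\times\R^{m\times l}\times\R^{n\times d}\times L^2_\nu(\R^n)$, the Hamiltonian is
\begin{equation}\label{ham}
H(t,\zeta,v,\lambda)=\ip pf-\ip Pb+\ip qg-\ip Q\sigma-\ip V\varphi-\ell,
\end{equation}
with the coefficients evaluated at $(t,\zeta,v)$. Given $u_\cdot\in\mathcal U_{ad}$ and a corresponding solution $\zeta$ of \eqref{state}, the adjoint equations for $\lambda\in\M$ are
\begin{equation}\label{adj}
\left\{
\begin{aligned}
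dP_t&=H_y\,dt+Q_t\,dW_t+\int_\Theta V_t(\rho)\,\tilde N(d\rho,dt)+H_z\,\dB_t,\\
dp_t&=H_Y\,dt+H_Z\,dW_t+\int_\Theta H_k(\rho)\,\tilde N(d\rho,dt)-q_t\,\dB_t,\\
p_0&=-\gamma_Y(Y_0),\qquad P_T=-cR^*p_T+\beta_y(y_T).
\end{aligned}
\right.
\end{equation}
Solutions are understood as for \eqref{state}. The gradients $H_v$ and $H_\zeta=(H_y,H_Y,H_z,H_Z,H_k)$ are always evaluated at $(t,\zeta_t,u_t,\lambda_t)$.

\begin{theorem}\label{main}
Assume {\rm(A)}. Let $u_\cdot\in\mathcal U_{ad}$, and let $\zeta$ and $\lambda$ be corresponding solutions of \eqref{state} and \eqref{adj}. Suppose that
\begin{itemize}
\item[\rm(i)] $\beta$ and $\gamma$ are convex;
\item[\rm(ii)] $H(t,\cdot,\cdot,\lambda_t)$ is concave on $\mathcal E\times\R^r$, for a.e.\ $t$, almost surely;
\item[\rm(iii)] $H(t,\zeta_t,u_t,\lambda_t)=\max_{v\in\co U}H(t,\zeta_t,v,\lambda_t)$, for a.e.\ $t$, almost surely.
\end{itemize}
Then $u_\cdot$ is optimal.
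\end{theorem}

\begin{remark}
Theorem 3.2 of \cite{AG} has $U$ in place of $\co U$ in (iii), so for convex $U$ it follows from Theorem~\ref{main}. Its proof uses the maximum condition only to assert that
\begin{equation}\label{vi}
\ip{H_v}{v-u_t}\le0\qquad\text{for all }v\in U.
\end{equation}
Under (ii), this is equivalent to (iii). Indeed, (iii) gives \eqref{vi} by differentiation along the segment from $u_t$ to $v$. Conversely, \eqref{vi} extends to $\co U$ by taking convex combinations, and concavity then gives (iii). Hence Theorem~\ref{main} covers every case, convex or not, in which that step of \cite{AG} is valid.
\end{remark}

The next example shows that $\co U$ cannot be replaced by $U$, even under (A1)--(A3) of \cite{AG}.

\begin{example}\label{ex}
Let all dimensions be one, and take $T=c=R=1$, $x_0=\xi=0$ and $U=\{0,1\}$. Let $\sigma,\varphi,g,\beta,\gamma$ vanish, and put
\[
b=-Y+(1+t)v,\qquad f=y-(1+t)v,\qquad \ell=\psi(v-y)-\tfrac12v,
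\]
where $\psi(s)=s^2$ for $|s|\le1$ and $\psi(s)=2|s|-1$ otherwise. All the data are continuously differentiable in $(\zeta,v)$ with bounded derivatives, and \eqref{mono} holds with equality. Thus (A1)--(A3) hold.

For $u_\cdot\equiv0$, equations \eqref{state} and \eqref{adj} are solved by $\zeta\equiv0$ and $\lambda\equiv0$. The function $H(t,\cdot,\cdot,0)=-\ell$ is concave, and
\[
H(t,0,0,0)=0>-\tfrac12=H(t,0,1,0).
\]
So (i) and (ii) hold, and $u_t$ is the unique maximizer over $U$. However, the control $v_\cdot\equiv1$ has the state $(t,t,0,0,0)$, and
\[
J(v_\cdot)=\int_0^1(1-t)^2dt-\tfrac12=-\tfrac16<0=J(u_\cdot).
\]
Hence $u_\cdot$ is not optimal. Here $H_v=\frac12$, so \eqref{vi} fails.

These solutions are unique. If $\bar\zeta$ is the difference of two states with the same control, and $\lambda$ is any adjoint solution for $u_\cdot\equiv0$, then Lemma~\ref{ibp} below, applied to the pairs $(\bar y,\bar Y)$ and then $(p,P)$, gives
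\[
\E\,\bar y_1^2=-\E\int_0^1(\bar y_t^2+\bar Y_t^2)\,dt,\qquad
-\E\,p_1^2=\E\int_0^1(p_t^2+P_t^2)\,dt.
\]
Thus $\bar y,\bar Y,p,P$ vanish, and by \eqref{iso} so do the remaining components.
\end{example}

\section{Proofs}\label{sec4}

We say that $\alpha\in\M(\R^j)$ \emph{has coefficients} $(a,\delta,K,\theta)\in\M$ if, for each $t\in[0,T]$, almost surely
\[
\alpha_t=\alpha_0+A_t+M_t+G_t,\qquad A_t=\int_0^ta_s\,ds,
\]
with $M$ and $G$ as in \eqref{MG}.

\begin{lemma}[Integration by parts in mean]\label{ibp}
Let $\alpha$ and $\hat\alpha$ have coefficients $(a,\delta,K,\theta)$ and $(\hat a,\hat\delta,\hat K,\hat\theta)$. Then $\alpha_t$ and $\hat\alpha_t$ are square integrable for every $t$, and
\[
\E\ip{\alpha_T}{\hat\alpha_T}-\E\ip{\alpha_0}{\hat\alpha_0}=\E\int_0^TD_t\,dt,
\]
where
\[
D=\ip a{\hat\alpha}+\ip\alpha{\hat a}+\ip\delta{\hat\delta}+\ip K{\hat K}-\ip\theta{\hat\theta}.
\]
\end{lemma}

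\begin{proof}
By polarization we may take $\hat\alpha=\alpha$, with the same coefficients. We work in $L^2(\Omega;\R^j)$, with inner product $(\cdot,\cdot)$ and norm $\|\cdot\|$. By \eqref{iso}, $A+M+G$ is a continuous curve in this space. So is $\alpha$, because $\alpha_t\in L^2$ for at least one $t$.

For a.e.\ $t$, both $\alpha_t$ and $a_t$ are square integrable and $\F_t$-measurable. By \eqref{orth}, they are then orthogonal to $M_T-M_t$ and to $G_t$. Letting $t\to0$ and $t\to T$ through such times gives $\alpha_0\perp M_T$ and $\alpha_T\perp G_T$.

Now take squared norms in
\[
\alpha_T-G_T=(\alpha_0+M_T)+A_T.
\]
Since $\|A_T\|^2=2\int_0^T(a_t,A_t)\,dt$ by Fubini's theorem, we get
\[
\|\alpha_T\|^2+\|G_T\|^2=\|\alpha_0\|^2+\|M_T\|^2+2\int_0^T(a_t,\;\alpha_0+M_T+A_t)\,dt.
\]
But $\alpha_0+M_T+A_t=\alpha_t+(M_T-M_t)-G_t$, so the integrand equals $(a_t,\alpha_t)$ for a.e.\ $t$. Substituting \eqref{iso} for $\|M_T\|^2$ and $\|G_T\|^2$ gives the claim.
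\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Let $v_\cdot\in\mathcal U_{ad}$, with a corresponding solution $\zeta^v$. Write $\Delta$ for the value of a quantity along $(\zeta^v,v_\cdot)$ minus its value along $(\zeta,u_\cdot)$, with $\lambda$ kept fixed. By \eqref{state} and \eqref{adj}, the processes $\alpha=(\Delta y,\Delta Y)$ and $\hat\alpha=(P,p)$ have the following coefficients:
\[
\begin{array}{c|cccc}
 & dt & dW & \tilde N & \dB\\ \hline
\alpha & (\Delta b,-\Delta f) & (\Delta\sigma,\Delta Z) & (\Delta\varphi,\Delta k) & (-\Delta z,-\Delta g)\\
\hat\alpha & (H_y,H_Y) & (Q,H_Z) & (V,H_k) & (H_z,-q)
\end{array}
\]
They belong to $\M$, because by (A) the maps $b,\sigma,\varphi,f,g$ are Lipschitz in $(\zeta,v)$ and $|H_\zeta|\le C'(1+|\zeta_t|+|u_t|+|\lambda_t|)$. Reading $D$ from the table and using \eqref{ham}, we find
\begin{align*}
D&=\ip{H_\zeta}{\Delta\zeta}+\ip P{\Delta b}-\ip p{\Delta f}+\ip Q{\Delta\sigma}+\ip V{\Delta\varphi}-\ip q{\Delta g}\\
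&=\ip{H_\zeta}{\Delta\zeta}-\Delta H-\Delta\ell.
\end{align*}
By (ii), and then by (iii) on the segment from $u_t$ to $v_t$,
\begin{equation}\label{tangent}
\Delta H\le\ip{H_\zeta}{\Delta\zeta}+\ip{H_v}{v_t-u_t}\le\ip{H_\zeta}{\Delta\zeta}.
\end{equation}
Hence $\Delta\ell\ge-D$. Next, $\Delta y_0=0$ and $\Delta Y_T=cR\,\Delta y_T$, so the boundary conditions in \eqref{adj} and (i) give
\[
\ip{\alpha_T}{\hat\alpha_T}-\ip{\alpha_0}{\hat\alpha_0}
=\ip{\beta_y(y_T)}{\Delta y_T}+\ip{\gamma_Y(Y_0)}{\Delta Y_0}\le\Delta\beta+\Delta\gamma.
\]
Therefore, almost surely,
\[
\int_0^T\Delta\ell\,dt+\Delta\beta+\Delta\gamma\ \ge\ \ip{\alpha_T}{\hat\alpha_T}-\ip{\alpha_0}{\hat\alpha_0}-\int_0^TD_t\,dt.
\]
By Lemma~\ref{ibp} the right-hand side is integrable with mean zero. Thus $J(v_\cdot)\ge J(u_\cdot)$.
\end{proof}

\end{document}
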